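\documentclass{article}
\usepackage[a4paper, left=80pt, right=80pt]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem, parskip}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
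\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\hs}[1]{\lVert #1 \rVert_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\gau}{\mathrm{G}}
\newcommand{\var}{\mathrm{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\med}{med}

\title{Heavy-tailed noise is free for every linear smoother,\\
but not for minimax kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under heavy-tailed noise, the confidence bounds of kernel ridge regression deteriorate polynomially in the failure probability $\delta$. We determine how much of this loss is due to the estimator and how much to the noise, for arbitrary kernels and covariate distributions.
Suppose that a linear smoother based on $n$ random pairs has error at most $r$, in a Hilbert norm, with confidence $1-\delta$ under Gaussian noise. For every $\eta\in(0,1)$ we turn it, as a black box, into an estimator that uses $n+\eta(n+\log(1/\delta))$ pairs and has error at most $C_\eta r$ with confidence $1-\delta^{1-\eta}$ under any noise with the same conditional covariance. In the same sense, Gaussian and finite-variance noise lead to equivalent minimax confidence radii over every kernel ball, conditionally on the design.
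For the unconditional minimax radii, this equivalence is false. If $M$ times as many pairs are granted under finite variance, the worst-case ratio of the two radii is $\delta^{-\Theta(1/M)}$. It follows that for some bounded kernels no linear smoother is minimax optimal at high confidence, even under Gaussian noise.
The main tool is a notion of median for subsamples that overlap almost completely.\\
\textbf{Keywords.} Nonparametric regression $\bullet$ linear smoothers $\bullet$ heavy-tailed noise $\bullet$ minimax quantiles\\
\textbf{2020 Mathematics Subject Classification.} 62G08 $\bullet$ 62G35 $\bullet$ 62C20
\end{abstract}

\section{Introduction}

Consider independent copies $(X_i,Y_i)$ of a random pair that follows the regression model
\[
Y=f_\star(X)+\varepsilon,\qquad \E[\varepsilon\mid X]=0 .
\]
Many methods for estimating $f_\star$, or a quantity derived from it, are \emph{linear smoothers}:
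\begin{equation}\label{eq:smoother}
T=\sum_{i=1}^n W_i(X_1,\dots,X_n)\,Y_i .
\end{equation}
The weights may depend on the design in any way. Examples are kernel ridge regression and all other spectral algorithms, their random feature and Nystr\"om approximations, stochastic gradient descent for the square loss, minimum norm interpolation, local polynomials and nearest neighbors, provided that the responses are not used for tuning. The mean squared error of \eqref{eq:smoother} depends on the noise only through its conditional variance. The error at confidence $1-\delta$ depends on the tails.

\paragraph{Heavy-tailed noise.}
Mollenhauer, M\"ucke, Meunier and Gretton \cite{MMMG} analyze kernel ridge regression with a bounded kernel and $q\ge3$ conditional moments of $\varepsilon$. For fixed $\delta$ and large $n$ they recover the optimal rates of \cite{CDV}. Their bounds also contain a term proportional to $\delta^{-1/q}$, which takes over at high confidence and calls for stronger regularization. They expect their approach to extend to other filters, misspecified models, vector-valued outputs and unbounded kernels; see \cite{Wang,BK} for later work with the same tools.

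Their polynomial confidence regime raises two questions. Can the Gaussian confidence bound of a given method always be restored by processing the data differently? And is heavy-tailed kernel regression, at a given confidence level, ever harder than Gaussian kernel regression for \emph{every} estimator? We show that both answers are yes.

\paragraph{Prior work: conditions on the design.}
For the estimation of a mean, finite variance suffices for Gaussian confidence bounds \cite{Catoni,LM19}. In regression, such bounds have been obtained under conditions that link the covariates to the hypothesis class, such as kurtosis, norm equivalence or small-ball conditions \cite{AC,LM20,LL,OR}. El Hanchi, Maddison and Erdogdu \cite{EME} show that ordinary least squares is exactly minimax at every confidence level under Gaussian noise. They match it under finite variance if the covariates have fourth moments and $n$ is large in terms of these moments. The classical method that needs no such condition runs the estimator on about $\log(1/\delta)$ disjoint blocks and takes a median \cite{NY,Minsker15,HS}. This multiplies the sample size by $\log(1/\delta)$.

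\paragraph{Overview of contributions.}
We assume finite conditional variance and nothing about the law of $X$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Transfer} (Theorem~\ref{thm:transfer}). Every Gaussian confidence bound for a linear smoother, in any Hilbert norm, can be attained under finite variance up to a constant factor. An arbitrarily small fraction of additional data suffices, and an arbitrarily small fraction of the exponent $\log(1/\delta)$ is lost. The statement holds for each distribution separately. The new estimator knows neither the noise level nor a hypothesis class.
\item \emph{Conditional minimax equivalence} (Theorem~\ref{thm:conditional}). For every kernel, bounded or not, the minimax confidence radii given the design are equivalent under Gaussian and finite-variance noise.
\item \emph{Unconditional price of heavy tails} (Theorem~\ref{thm:price}). If the probability is taken over design and noise jointly, and $M$ times more data are granted under finite variance, then the worst-case ratio of the minimax radii lies between $\delta^{-1/(2M)}/8$ and $160\,\delta^{-1/M}$. Thus a factor of order $\log(1/\delta)$ in the sample size is sufficient and, in general, necessary.
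\end{enumerate}
Statements (i) and (iii) are compatible because the optimal Gaussian estimator need not be linear. Together they show that regularized least squares can miss the Gaussian minimax radius over a kernel ball by a power of $1/\delta$ (Corollary~\ref{cor:linear}).

\paragraph{Implications, future work and limitations.}
By (i), a bound proved for a linear smoother under Gaussian noise is an achievability result under finite variance. No separate robust analysis is needed for any of the extensions listed in \cite{MMMG}.

The results are information-theoretic. Our estimator evaluates the smoother on all subsamples of a given size, and we have no efficient implementation. Its constants are large. It depends on $\delta$ and uses the norm in which the error is measured; for the excess risk, this norm involves the law of $X$. We do not treat non-Hilbertian losses. In (iii), a factor of two remains between the two exponents. The example behind the lower bound has a very large sample size and signal-to-noise ratio, and we do not know the price when $n$ is at most polynomial in $1/\delta$.

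\paragraph{Other related work.}
Median-of-means versions of local averaging rules are studied in \cite{BG}. Li and Neykov \cite{LN} characterize the minimax expected risk under finite variance for star-shaped classes with Bernstein-type increments. For arbitrary random designs, the minimax \emph{expected} risk is attained by least squares in the linear model \cite{Mourtada}, and up to constants by generalized ridge regression over ellipsoids \cite{PWX}. Corollary~\ref{cor:linear} shows that the latter fact fails for quantiles. Minsker \cite{Minsker22} takes the ordinary median of means over all subsamples whose size is a vanishing fraction of the sample. Our subsamples contain almost all the data, so an ordinary median cannot work.

We borrow three ideas from mean estimation: the quadratic surrogate for the exponential from \cite{Catoni}, the Gaussian perturbation of directions from \cite{CG}, and the passage from directional medians to a vector from \cite{LM19}.

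\paragraph{Structure of this paper.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:transfer} states the transfer theorem and Section~\ref{sec:minimax} the minimax results. Section~\ref{sec:median} constructs the estimator and presents the inequalities behind it. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are real and separable. We write $\norm{\cdot}$ for their norms and for operator norms, $\hs{\cdot}$ for the Hilbert--Schmidt norm and $\preceq$ for the order of self-adjoint operators. Throughout, $[N]=\{1,\dots,N\}$ and $L=\log(1/\delta)$.

\subsection{Linear smoothers}

The covariate $X$ takes values in a measurable space $\cX$ and has law $\pi$. The response $Y$ takes values in a Hilbert space $\cY$, and estimators take values in a Hilbert space $\cE$. A linear smoother on $n$ pairs is a map \eqref{eq:smoother} whose weights $W_i(x)\colon\cY\to\cE$ are bounded linear operators, strongly measurable in $x\in\cX^n$. The choice $\cE=L^2(\pi)$ gives the excess risk. Other choices cover Sobolev norms, covariate shift and linear functionals.

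\subsection{Distributional assumption}

\begin{assumption}[Finite conditional variance]
The law $P$ of $(X,Y)$ satisfies
\begin{equation}\label{eq:var}
\E\big[\norm{Y}^2\mid X\big]<\infty\quad\text{almost surely}.\tag{VAR}
\end{equation}
\end{assumption}

The \emph{Gaussian counterpart} $P^\gau$ of $P$ is the law under which $X\sim\pi$ and $Y$ is conditionally Gaussian, with the same conditional mean and covariance operator as under $P$. We write $\P$ and $\P^\gau$ for independent sampling from these two laws.

\subsection{Kernel problems and confidence radii}

A \emph{kernel problem} consists of a law $\pi$, a measurable feature map $\phi\colon\cX\to\cH$ into a Hilbert space, a bounded operator $B\colon\cH\to\cE$ and numbers $R,\sigma>0$. We observe copies of
\[
Y=\ip{\beta}{\phi(X)}+\varepsilon,\qquad\norm{\beta}\le R,
\]
and estimate $B\beta$. For the excess risk, $B$ is the embedding $\beta\mapsto\ip{\beta}{\phi(\cdot)}\in L^2(\pi)$. A source condition $\beta=\Psi h$, $\norm h\le R$, with bounded $\Psi$ is covered by passing to $\Psi^*\phi$ and $B\Psi$.

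We compare two noise models. In model $\gau$, the noise is $N(0,\sigma^2)$ and independent of $X$. Model $\var$ contains all conditional noise laws with mean zero and variance at most $\sigma^2$.

\begin{definition}[Minimax confidence radii]
Let $\bullet\in\{\gau,\var\}$. The \emph{unconditional radius} $r_\bullet(n,\delta)$ is the infimum of all $r$ for which some estimator $\widehat\theta$ on $n$ pairs satisfies
\begin{equation}\label{eq:minimax}
\P\big[\norm{\widehat\theta-B\beta}>r\big]\le\delta
\quad\text{for all $\norm\beta\le R$ and all noise laws in model $\bullet$.}
\end{equation}
The \emph{conditional radius} $\bar r_\bullet(n,\delta)$ is the infimum of all $r$ for which there is a measurable set of designs $x\in\cX^n$, of probability at least $1-\delta$, such that for each $x$ in this set some estimator satisfies \eqref{eq:minimax} conditionally on the design $x$.
\end{definition}

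In the conditional version, the exceptional designs are the same for all $\beta$. Bounds obtained on an event that involves only the empirical covariance operator are of this kind. In the unconditional version, the exceptional designs may depend on $\beta$.

\section{Design-free transfer of confidence bounds}\label{sec:transfer}

\begin{theorem}[Transfer]\label{thm:transfer}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $T$ be a linear smoother on $n$ pairs and let $\delta\in(0,1/2]$. Then there is an estimator $T^\circ$ on at most $n+\eta(n+L)$ pairs such that, for every law $P$ satisfying \eqref{eq:var}, every $\theta\in\cE$ and every $r>0$,
\begin{equation}\label{eq:transfer}
\P^\gau\big[\norm{T-\theta}>r\big]\le\delta
\quad\Longrightarrow\quad
\P\big[\norm{T^\circ-\theta}>C_\eta r\big]\le\delta^{1-\eta}.
\end{equation}
If $\delta\le1/9$, there is also an estimator on at most $4n+L$ pairs for which \eqref{eq:transfer} holds with an absolute constant in place of $C_\eta$ and with $\delta$ in place of $\delta^{1-\eta}$.
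\end{theorem}

\begin{remark}[Black box]
The estimator is a function of the values of $T$ on the subsamples of size $n$. This function depends only on $n$, $\delta$, $\eta$ and $\cE$. Since $r$ is not an input, $T^\circ$ adapts to the Gaussian error quantile of $T$ at the true distribution, including its possibly unbounded variance profile. If there are no covariates and $T$ is the sample mean, we recover the existence of subgaussian mean estimators \cite{LM19}. If $T$ is ordinary least squares, the left side of \eqref{eq:transfer} is the exact minimax benchmark of \cite{EME}.
\end{remark}

We illustrate the theorem in the setting of \cite{MMMG}. Let $\cC=\E[\phi(X)\otimes\phi(X)]$, and let $\cN(\alpha)=\tr(\cC(\cC+\alpha)^{-1})$ be the effective dimension.

\begin{corollary}[Ridge regression without a polynomial regime]\label{cor:krr}
Let $\norm{\phi(X)}\le\kappa$ and $\E[\varepsilon^2\mid X]\le\sigma^2$ almost surely. Let $f_\star=\ip{\cC^{\nu-1/2}h}{\phi(\cdot)}$ with $\norm h\le R$ and $\nu\in[1/2,1]$. If $\delta\le1/9$ and $\alpha\ge9\kappa^2\log(2n/\delta)/n$, then the second estimator of Theorem~\ref{thm:transfer}, built from ridge regression with parameter $\alpha$, satisfies
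\[
\norm{T^\circ-f_\star}_{L^2(\pi)}\le C\Big(R\alpha^\nu+\sigma\sqrt{\frac{\cN(\alpha)+\log(1/\delta)}{n}}\Big)
\]
with confidence $1-\delta$, where $C$ is an absolute constant.
\end{corollary}

The bound of \cite[Section~4]{MMMG} for ridge regression itself requires three moments. It contains the product $\cN(\alpha)\log(1/\delta)$ in place of the sum, and a term proportional to $\delta^{-1/q}$. Boundedness of the kernel enters Corollary~\ref{cor:krr} only through the Gaussian calculation.

\section{Minimax confidence radii}\label{sec:minimax}

Theorem~\ref{thm:transfer} compares with linear smoothers. We now compare with all estimators. The answer depends on how the randomness of the design is counted.

\begin{theorem}[Conditional equivalence]\label{thm:conditional}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every kernel problem, every $n$ and every $\delta\le1/9$,
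\[
\bar r_\gau(n',\delta^{1-\eta})\le\bar r_\var(n',\delta^{1-\eta})\le C_\eta\,\bar r_\gau(n,\delta),
\qquad n'=n+\lfloor\eta(n+L)\rfloor .
\]
\end{theorem}

This requires no eigenvalue decay, no moment of $\phi(X)$ and no lower bound on $n$. One might expect the same for the unconditional radii. It fails, and the size of the failure can be determined.

\begin{theorem}[Unconditional price of heavy tails]\label{thm:price}
Let $M\ge4$ be an integer and let $\delta\le2^{-8}$.
\begin{enumerate}[label=(\roman*)]
\item For every kernel problem and every $n$,
\[
r_\var(Mn,\delta)\le160\,\delta^{-1/M}\,r_\gau(n,\delta).
\]
\item For arbitrarily large $n$ there is a kernel problem with finite $\cX$, $L^2(\pi)$ loss and $R=\sigma=1$ such that
\[
r_\var(Mn,\delta)\ge\tfrac18\,\delta^{-1/(2M)}\,r_\gau(n,\delta),\qquad r_\var(Mn,\delta)>0 .
\]
This remains true if model $\var$ is reduced to a single known law of $\varepsilon$, independent of $X$, whose log-density is Lipschitz.
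\end{enumerate}
\end{theorem}

Rescaled Student distributions are admissible in (ii), so no number of moments removes the polynomial loss. The Laplace distribution is admissible as well, so even the Bernstein condition does not remove it. The worst-case ratio stays bounded as $\delta\to0$ if and only if $M$ is at least of order $\log(1/\delta)$.

\begin{corollary}[Linear smoothers are not minimax]\label{cor:linear}
There is an absolute constant $c>0$ with the following property. For every $\delta\le2^{-8}$ there are $n$ and a kernel problem with bounded kernel and $L^2(\pi)$ loss such that every linear smoother on $n$ pairs which satisfies \eqref{eq:minimax} in model $\gau$ has $r\ge c\,\delta^{-1/10}\,r_\gau(n,\delta)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:price}(ii) with $M=5$ and $n\ge L$. The second part of Theorem~\ref{thm:transfer} gives $r_\var(5n,\delta)\le Cr$.
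\end{proof}

\begin{remark}[Relation to optimal rates]
The kernel in Theorem~\ref{thm:price}(ii) depends on $n$ and $\delta$. There is therefore no conflict with \cite{CDV,MMMG}, where the constants of the problem stay fixed as $n$ grows. In the example, most coordinates of $\beta$ are measured precisely and the remaining ones only weakly. Under Gaussian noise, thresholding finds a large coordinate among the weakly measured ones. Under heavier tails it is hidden among false alarms.
\end{remark}

\section{A median for overlapping subsamples}\label{sec:median}

Fix integers $n,\ell\ge1$ and real numbers $k\in[1,\ell/8]$ and $A\ge e^3$. Put
\[
N=n+2\ell,\qquad\Lambda=N/\ell>2 .
\]
Let $\cI$ be the family of $n$-element subsets of $[N]$. For a function $g$ on $\cI$ and $J\subset[N]$ with $|J|\ge n$, let $\av_Jg$ be the average of $g$ over all $I\in\cI$ contained in $J$. The \emph{density} of $\cB\subset\cI$ is $\av_{[N]}\one_\cB$.

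A median is useful because two minorities cannot cover everything. Here a single outlier spoils the fraction $n/N$ of all subsamples, which may be close to one. We need a notion of minority that includes such families and keeps the covering property.

\paragraph{Negligible families.}
The \emph{deletion chain} starts from $J_0=[N]$. For $t=1,\dots,\ell$ it draws $i_t$ uniformly from $J_{t-1}$ and sets $J_t=J_{t-1}\setminus\{i_t\}$. A \emph{rate function} assigns a number $\mu(J,i)\ge0$ to every $J\subset[N]$ with $|J|>n+\ell$ and every $i\in J$. Its \emph{cost} is
\[
Z(\mu)=\E\prod_{t=1}^{\ell}\big(1+A\mu(J_{t-1},i_t)\big)^2,
\]
where the expectation is over the deletion chain.

\begin{definition}\label{def:negligible}
A family $\cB\subset\cI$ is \emph{negligible} if $\cB\subset\cB_0\cup\cB_1$, where $\cB_0$ has density at most $\Lambda^{-9k}$ and some rate function $\mu$ with $Z(\mu)\le A^k$ satisfies
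\begin{equation}\label{eq:load}
\sum_{i\in J}\mu(J,i)\ge16\Lambda k\,\av_J\one_{\cB_1}\qquad\text{whenever }|J|>n+\ell .
\end{equation}
\end{definition}

Informally, whenever many subsamples of $J$ lie in $\cB_1$, the rate function must name the points responsible, and the cost limits how often it can do so. For example, the family of all $I$ that contain a given index is negligible as soon as $(1+16\Lambda Ak)^2\le A^k$.

\begin{proposition}[Covering property]\label{prop:cover}
The union of two negligible families is never all of $\cI$.
\end{proposition}

\paragraph{The estimator.}
The empty family is negligible. For a real table $\tau=(\tau_I)_{I\in\cI}$ we may therefore define
\[
\med(\tau)=\min_{\cB\text{ negligible}}\ \max_{I\notin\cB}\ \tau_I .
\]
This functional commutes with the addition of constants and is $1$-Lipschitz for the maximum norm. Proposition~\ref{prop:cover} gives $\med(\tau)+\med(-\tau)\ge0$. For a table $(T_I)_{I\in\cI}$ in $\cE$, put
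\[
D(\theta)=\sup_{\norm u\le1}\med\big((\ip{u}{T_I-\theta})_{I\in\cI}\big).
\]
Using the directions $u$ and $-u$, we get $D(\theta)+D(\theta')\ge\norm{\theta-\theta'}$. So $D$ is convex, Lipschitz and coercive. We define $T^\circ$ as its minimizer of smallest norm. Then
\begin{equation}\label{eq:depth}
\norm{T^\circ-\theta}\le2D(\theta)\qquad\text{for every }\theta\in\cE .
\end{equation}
The minimizer of $D+s\norm{\cdot}^2$ is continuous in the table and converges to $T^\circ$ as $s\downarrow0$. Hence $T^\circ$ is measurable.

\paragraph{Concentration.}
To show that the noise spoils only a negligible family, in all directions at once, we use the following inequality. It takes the place of the Fuk--Nagaev inequality in \cite{MMMG}.

\begin{proposition}[Multiplicative inequality]\label{prop:mult}
Let $b_t\in\cE$ and operators $G_t\succeq b_t\otimes b_t$, for $t=1,\dots,m$, be adapted to a filtration $(\cF_t)$, with $\E\tr G_t<\infty$ and $\E[b_t\mid\cF_{t-1}]=0$. Suppose that $\Gamma=\sum_t\E[G_t\mid\cF_{t-1}]$ satisfies $\norm\Gamma\le v$ and $\tr\Gamma\le v^2$ almost surely, for a constant $v>0$. Then
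\[
\E\sup_{\norm u\le1}\prod_{t=1}^m\big(1+2\ip{b_t}{u}+\ip{u}{G_tu}\big)\le e^{3v}.
\]
\end{proposition}

We apply it with rates for which $(1+A\mu(J,i))^2$ is quadratic in the noise of observation $i$. Each observation is deleted at most once, so the expected cost involves only variances. The outcome is a bound for arbitrary fixed designs.

\begin{proposition}[Fixed design]\label{prop:fixed}
Let $Y_1,\dots,Y_N$ be independent and square integrable in $\cY$. For $I\in\cI$, let $T_I=\sum_{i\in I}W_{I,i}Y_i$ with deterministic bounded operators $W_{I,i}$, and let $\Sigma_I$ be the covariance operator of $T_I$. Let $\theta\in\cE$ and $r>0$, and suppose that
\begin{equation}\label{eq:good}
\E\norm{T_I-\theta}^2+k\norm{\Sigma_I}\le r^2
\end{equation}
for all $I$ outside a family of density at most $\Lambda^{-10k}$. Then
\[
\P\big[\norm{T^\circ-\theta}>82\Lambda Ar\big]\le2(e^3/A)^k .
\]
\end{proposition}

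Randomness of the design is needed only to pass from one good sample to the many good subsamples required here.

\begin{thebibliography}{99}

\bibitem{MMMG} M.~Mollenhauer, N.~M\"ucke, D.~Meunier and A.~Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214, 2025.

\bibitem{CDV} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.

\bibitem{Wang} C.~Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.

\bibitem{BK} C.~Bayer and J.~Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.

\bibitem{Catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.

\bibitem{LM19} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47, 2019; and Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175, 2019.

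\bibitem{AC} J.-Y.~Audibert and O.~Catoni. Robust linear least squares regression. \emph{Ann. Statist.} 39, 2011.

\bibitem{LM20} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 2020.

\bibitem{LL} G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.} 48, 2020.

\bibitem{OR} R.~I.~Oliveira and L.~Resende. Trimmed sample means for robust uniform mean estimation and regression. Preprint, 2023.

\bibitem{EME} A.~El~Hanchi, C.~J.~Maddison and M.~A.~Erdogdu. Minimax linear regression under the quantile risk. \emph{COLT}, 2024. arXiv:2406.12145.

\bibitem{NY} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Minsker15} S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21, 2015.

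\bibitem{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{BG} A.~Ben-Hamou and A.~Guyader. On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498, 2023.

\bibitem{LN} Y.~Li and M.~Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

\bibitem{Mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022.

\bibitem{PWX} R.~Pathak, M.~J.~Wainwright and L.~Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.

\bibitem{Minsker22} S.~Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842, 2022.

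\bibitem{CG} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

\bibitem{RCR} A.~Rudi, G.~D.~Canas and L.~Rosasco. On the sample complexity of subspace learning. \emph{NIPS}, 2013.

\bibitem{Donoho} D.~L.~Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.

\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\norm{\cdot}_2^2$-loss. \emph{Ann. Statist.} 46, 2018.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.

\bibitem{Ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47, 1974.

\end{thebibliography}

\appendix
\part*{Appendices}

Appendix~\ref{app:proofs} proves the results of Sections~\ref{sec:transfer} and~\ref{sec:minimax}. Appendix~\ref{app:conc} proves the three propositions of Section~\ref{sec:median} and does not depend on Appendix~\ref{app:proofs}. Appendix~\ref{app:misc} contains elementary lemmas.

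\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\paragraph{Parameters.} Set
\begin{equation}\label{eq:param}
k=\frac{\eta L}{40\log(6/\eta)},\qquad
\ell=\Big\lfloor\frac{\eta(n+L)}2\Big\rfloor,\qquad
\delta_0=(\eta/6)^{40/\eta},\qquad A=e^3/\delta_0 .
\end{equation}
Then $\delta=\delta_0^k$. If $k<1$, we have $\delta>\delta_0$. If $k\ge1$, we have $\eta L\ge40$ and $\ell\ge\eta(n+L)/4$, and therefore
\begin{equation}\label{eq:paramfacts}
k\le\ell/8,\qquad\Lambda\le6/\eta,\qquad\Lambda^{10k}\le\delta^{-\eta/4},\qquad(e^3/A)^k=\delta .
\end{equation}

\paragraph{Good designs.}
Assume the left side of \eqref{eq:transfer}. Call $x\in\cX^n$ \emph{good} if
\[
\P^\gau\big[\norm{T-\theta}>r\mid x\big]\le\delta^{\eta/4}.
\]
By Markov's inequality, a random design is not good with probability at most $\delta^{1-\eta/4}$. Let $\Sigma(x)$ be the conditional covariance of $T$, and put $c=1-2^{-\eta/4}$. For good $x$, Lemma~\ref{lem:gauss} with $s=\eta L/4\ge k$ gives
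\[
\E\big[\norm{T-\theta}^2\mid x\big]\le er^2/c^2,\qquad k\norm{\Sigma(x)}\le r^2+2\norm{\Sigma(x)} .
\]
Since $\norm{\Sigma(x)}\le\E[\norm{T-\theta}^2\mid x]$, we obtain
\begin{equation}\label{eq:goodx}
\E\big[\norm{T-\theta}^2\mid x\big]+k\norm{\Sigma(x)}\le10r^2/c^2=:\rho^2 .
\end{equation}
As $T$ is linear, the left side is the same under $P$ and $P^\gau$.

\paragraph{The case $k<1$.}
Take $T^\circ=T$. By \eqref{eq:goodx},
\[
\P\big[\norm{T-\theta}>\rho/\sqrt{c\delta_0}\big]\le\delta^{1-\eta/4}+c\delta_0\le\delta^{1-\eta},
\]
because $\delta^{1-\eta}(1-\delta^{3\eta/4})\ge c\delta_0$.

\paragraph{The case $k\ge1$.}
Use $N=n+2\ell$ pairs. Let $T_I$ be the value of $T$ on the pairs indexed by $I$, in increasing order, and define $T^\circ$ as in Section~\ref{sec:median}. The family of those $I$ whose design is not good has expected density at most $\delta^{1-\eta/4}$. By \eqref{eq:paramfacts}, its density exceeds $\Lambda^{-10k}$ with probability at most $\delta^{1-\eta/2}$. Outside this event, Proposition~\ref{prop:fixed} applies conditionally on $X_1,\dots,X_N$, with $\rho$ in place of $r$. Hence
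\[
\P\big[\norm{T^\circ-\theta}>82(6/\eta)A\rho\big]\le\delta^{1-\eta/2}+2\delta\le\delta^{1-\eta},
\]
where we used $\delta^{\eta/2}\le e^{-20}$. This proves \eqref{eq:transfer}.

\paragraph{Restoring the confidence level.}
Take $\eta=1/4$ and compute $T^\circ$ on three disjoint samples. They contain at most $4n+L$ pairs in total. At least two of the three estimates fail with probability at most $3\delta^{3/2}\le\delta$. Lemma~\ref{lem:majority} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:krr}}

Let $\widehat\cC$ be the empirical covariance operator, and write $\cC_\alpha=\cC+\alpha$ and $\widehat\cC_\alpha=\widehat\cC+\alpha$. By \cite[Lemma~3.6]{RCR}, if $9\kappa^2\log(2n/\delta)/n\le\alpha\le\norm\cC$, then $\cC_\alpha\preceq4\widehat\cC_\alpha$ with probability at least $1-\delta/2$. For $\alpha>\norm\cC$ the inequality is trivial. We work on this event.

Let $B$ be the embedding into $L^2(\pi)$, so that $B^*B=\cC$. The ridge estimate is $T=B\widehat\cC_\alpha^{-1}\frac1n\sum_i\phi(X_i)Y_i$. Its conditional bias has norm
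\[
\alpha\norm{\cC^{1/2}\widehat\cC_\alpha^{-1}\cC^{\nu-1/2}h}
\le\alpha\,\norm{\cC_\alpha^{1/2}\widehat\cC_\alpha^{-1}\cC_\alpha^{1/2}}\,\norm{\cC_\alpha^{-1/2}\cC^{\nu-1/2}}\,R\le4R\alpha^\nu .
\]
Its conditional covariance satisfies
\[
\Sigma\preceq\frac{\sigma^2}nB\widehat\cC_\alpha^{-1}B^*\preceq\frac{4\sigma^2}nB\cC_\alpha^{-1}B^* .
\]
So $\tr\Sigma\le4\sigma^2\cN(\alpha)/n$ and $\norm\Sigma\le4\sigma^2/n$. Under $P^\gau$, Gaussian concentration bounds the norm of the centered part by $\sqrt{\tr\Sigma}+\sqrt{2\norm\Sigma\log(2/\delta)}$ with probability at least $1-\delta/2$. Now apply Theorem~\ref{thm:transfer}.\qed

\subsection{Proof of Theorem~\ref{thm:conditional}}

For a design $x\in\cX^n$, let $S\colon\cH\to\R^n$ be the sampling operator $S\beta=(\ip{\beta}{\phi(x_i)})_i$. For $W\colon\R^n\to\cE$ and a positive trace class operator $\Omega$ on $\cH$, put
\[
F(W,\Omega)=\tr\big((B-WS)\Omega(B-WS)^*\big)+\sigma^2\hs{W}^2,\qquad
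b(\Omega,x)=\min_WF(W,\Omega).
\]
The minimum is attained at $W_\Omega=B\Omega S^*(S\Omega S^*+\sigma^2)^{-1}$. Under the prior $\beta\sim N(0,\Omega)$ and Gaussian noise, the posterior law of $B\beta$ is Gaussian, and its covariance has trace $b(\Omega,x)$. Lemma~\ref{lem:gauss}(i), applied to the posterior, shows that every estimator satisfies
\begin{equation}\label{eq:bayes}
b(\Omega,x)\cdot\P\big[\norm{\widehat\theta-B\beta}\le r\mid x\big]^2\le er^2
\end{equation}
under this prior.

The next lemma is a quantile version of the near-optimality of linear estimators in fixed design. Its first step follows \cite{Donoho} and its second step follows \cite{JN}.

\begin{lemma}\label{lem:linear}
Let $\delta\le1/9$, and suppose that some estimator satisfies \eqref{eq:minimax} in model $\gau$, conditionally on the design $x$. Then there is an operator $W\colon\R^n\to\cE$ with
\[
R^2\norm{B-WS}^2+\sigma^2\hs W^2+L\sigma^2\norm W^2\le52r^2 .
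\]
\end{lemma}

\begin{proof}
\emph{Operator norm.} Let $\norm h\le R$ and $\norm{Bh}>r$. The estimator yields a test between $h$ and $-h$ with both error probabilities at most $\delta$. Hence $\P[g>\norm{Sh}/\sigma]\le\delta$ for a standard normal $g$. By \eqref{eq:tail},
\[
\norm{Sh}^2\ge\sigma^2(L-\log4)>\sigma^2L/3 .
\]
By homogeneity, all $h\in\cH$ satisfy
\[
\norm{Bh}^2\le r^2\Big(\frac{\norm h^2}{R^2}+\frac{3\norm{Sh}^2}{\sigma^2L}\Big).
\]
So the map $(h/R,\sqrt{3/L}\,Sh/\sigma)\mapsto Bh$ has norm at most $r$ on a subspace of $\cH\oplus\R^n$. Extend it to the whole space with the same norm. Its second component gives $W_1$ with $R\norm{B-W_1S}\le r$ and $L\sigma^2\norm{W_1}^2\le3r^2$.

\emph{Hilbert--Schmidt norm.} If $\tr\Omega\le R^2/4$, the prior $N(0,\Omega)$ gives mass at least $3/4$ to the ball of radius $R$. The probability in \eqref{eq:bayes} is then at least $2/3$, and so $b(\Omega,x)\le7r^2$. In particular, $W_\Omega$ lies in the weakly compact convex set $\{W:\sigma^2\hs W^2\le7r^2\}$. The function $F$ is convex and weakly lower semicontinuous in $W$, and affine in $\Omega$. The minimax theorem \cite{Fan} gives one $W_2$ with $F(W_2,\Omega)\le7r^2$ for all such $\Omega$. That is,
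\[
\tfrac14R^2\norm{B-W_2S}^2+\sigma^2\hs{W_2}^2\le7r^2 .
\]

\emph{Combination.} Let $\Pi$ project onto the $\lceil L\rceil$ leading left singular vectors of $W_2$, or onto its range if the rank is smaller. Put $W=\Pi W_1+(1-\Pi)W_2$. Then
\[
B-WS=\Pi(B-W_1S)+(1-\Pi)(B-W_2S).
\]
Moreover $\hs{\Pi W_1}^2\le2L\norm{W_1}^2$ and $L\norm{(1-\Pi)W_2}^2\le\hs{W_2}^2$. By orthogonality, the three terms in the claim are at most $29r^2$, $13r^2$ and $10r^2$.
\end{proof}

The first inequality of Theorem~\ref{thm:conditional} holds because model $\var$ contains model $\gau$. For the second, let $r>\bar r_\gau(n,\delta)$. Lemma~\ref{lem:linear} provides an operator $W(x)$ for each $x$ in a measurable set $U\subset\cX^n$ of probability at least $1-\delta$. Set $W(x)=0$ outside $U$. We use the parameters \eqref{eq:param}, for which $k\le L$. Given $x\in U$, the estimator $W(x)Y$ satisfies \eqref{eq:good} with $\theta=B\beta$ and right side $52r^2$. This holds for all $\norm\beta\le R$ and all noise laws in model $\var$.

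If $k<1$, Chebyshev's inequality gives the radius $r\sqrt{52/\delta_0}$, with conditional failure probability at most $\delta$ on $U$.

If $k\ge1$, consider the designs of size $N=n+2\ell\le n'$ for which $\{I:x_I\notin U\}$ has density at most $\Lambda^{-10k}$. By \eqref{eq:paramfacts}, they form a measurable set of probability at least $1-\delta^{1-\eta/4}$. For each of them, apply Proposition~\ref{prop:fixed} to $T_I=W(x_I)Y_I$. It gives the radius $82(6/\eta)A\sqrt{52}\,r$, with conditional failure probability at most $2\delta\le\delta^{1-\eta}$.\qed

\subsection{Proof of Theorem~\ref{thm:price}(i)}

We look for a least favorable Gaussian prior as in \cite{PWX}, but for a bounded transform of the Bayes risk. Let $r>r_\gau(n,\delta)$, fix an estimator that satisfies \eqref{eq:minimax} in model $\gau$, and put $a=64er^2$. Let $\mathcal K$ be the set of positive operators on $\cH$ with trace at most $R^2$. It is complete for the trace norm $\norm{\cdot}_1$.

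\paragraph{The Bayes risk is rarely large.}
Let $\Omega\in\mathcal K$ and use the prior $N(0,\Omega/4)$, which gives mass at least $3/4$ to the ball. If $b(\Omega,x)>a$, then $b(\Omega/4,x)\ge b(\Omega,x)/4>16er^2$. By \eqref{eq:bayes}, the estimator then succeeds with conditional probability at most $1/4$. So, given such an $x$, with probability at least $1/2$ we have $\norm\beta\le R$ and the estimator fails. Integrating over $x$ gives
\begin{equation}\label{eq:rare}
\pi^{\otimes n}\{x:b(\Omega,x)>a\}\le2\delta\qquad\text{for all }\Omega\in\mathcal K .
\end{equation}

\paragraph{Choice of the prior.}
Let $\psi(b)=b/(a+b)$ and $\Phi(\Omega)=\int\psi(b(\Omega,x))\,d\pi^{\otimes n}(x)$. By dominated convergence, $\Phi$ is bounded and continuous on $\mathcal K$. Ekeland's variational principle \cite{Ekeland} therefore gives an $\Omega\in\mathcal K$ with
\[
\Phi(\Omega')\le\Phi(\Omega)+\norm{\Omega'-\Omega}_1/(8R^2)\qquad\text{for all }\Omega'\in\mathcal K .
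\]
Fix $\norm\beta\le R$, and let $\Omega_t=(1-t)\Omega+t\beta\otimes\beta$ for $t\in[0,1]$. Then $\Phi(\Omega_t)-\Phi(\Omega)\le t/4$. Write $b=b(\Omega,x)$ and
\[
\varrho=F(W_\Omega,\beta\otimes\beta)=\norm{(B-W_\Omega S)\beta}^2+\sigma^2\hs{W_\Omega}^2 .
\]
The difference $b(\Omega_t,x)-b$ lies between the values of $F(W,\Omega_t)-F(W,\Omega)$ at $W=W_{\Omega_t}$ and at $W=W_\Omega$. Since $W_{\Omega_t}$ is continuous in $t$, the derivative of $b(\Omega_t,x)$ at $t=0$ is $\varrho-b$.

The function $t\mapsto\psi(b(\Omega_t,x))$ is concave with values in $[0,1]$, so its difference quotients at zero are at least $-1$. Fatou's lemma yields $\E[\psi'(b)(\varrho-b)]\le1/4$. We have $b\psi'(b)\le1/4$ for all $b\ge0$, and $\psi'(b)\ge1/(4a)$ for $b\le a$. Hence
\[
\E\big[\varrho\,\one_{\{b\le a\}}\big]\le2a .
\]

\paragraph{Boosting.}
In model $\var$, the conditional mean squared error of $W_\Omega Y$ is at most $\varrho$. Put $s=4\sqrt a\,\delta^{-1/M}$. By \eqref{eq:rare} and Markov's inequality,
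\[
\P\big[\norm{W_\Omega Y-B\beta}>s\big]\le2\delta+2a/s^2\le\delta^{2/M}/4,
\]
because $2\delta\le\delta^{1/2}/8\le\delta^{2/M}/8$. Among $M$ independent copies, at least half fail with probability at most $2^M(\delta^{2/M}/4)^{M/2}=\delta$. Lemma~\ref{lem:majority} gives the radius $3s\le160\,\delta^{-1/M}r$.\qed

\subsection{Proof of Theorem~\ref{thm:price}(ii)}

\paragraph{The problem.}
Put $\omega=(4\delta)^{1/M}$ and $\lambda=\log(1/\omega)$. Fix an integer $m>\lambda$ with $e^{-m}\le\delta\omega/2$. Let $d$ be large and $n=dm$. All limits below are taken as $d\to\infty$.

Let $\cX=[d]\times\{\mathsf s,\mathsf w\}$. The first component of $X$ is uniform. The second is independent of it and equals $\mathsf s$ with probability $\lambda/m$. So each point $(j,\mathsf s)$ has mass $\lambda/n$. Let $\cH=\R^d$ with standard basis $(e_j)$, let $R=\sigma=1$, and set
\[
\phi(j,\mathsf s)=d\,e_j,\qquad\phi(j,\mathsf w)=\gamma\,e_j,\qquad\gamma=(\log d)^{3/4}.
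\]
The $L^2(\pi)$ norm of $\ip{\beta}{\phi(\cdot)}$ is a fixed multiple of $\norm\beta$, and estimates can be projected onto the space of such functions. We may therefore use the Euclidean loss for $\beta$.

\paragraph{Gaussian noise.}
Let $\tau=2\sqrt{\log n}$. With probability tending to one, all $n$ noise variables are at most $\tau$ in absolute value. We estimate $\beta_j$ as follows and bound the errors on this event.
\begin{enumerate}[label=(\alph*)]
\item If $(j,\mathsf s)$ was observed, divide the first such response by $d$. These coordinates contribute at most $\tau^2/d\to0$ to the squared error.
\item If only $(j,\mathsf w)$ was observed, divide the first such response by $\gamma$ and soft-threshold it at level $\tau/\gamma$. The squared error is at most $c_j=\min\{\beta_j^2,4\tau^2/\gamma^2\}$.
\item If neither point was observed, return zero.
\end{enumerate}
The contribution of (c) has mean at most $(1-1/d)^n\le e^{-m}$. It is therefore at most $\omega$ with probability at least $1-\delta/2$. The contribution of (b) is at most
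\[
V=\sum_jc_j\one\{(j,\mathsf s)\text{ is not observed}\},\qquad\E V\le(1-\lambda/n)^n\le\omega .
\]
The indicators have pairwise covariances $(1-2\lambda/n)^n-(1-\lambda/n)^{2n}\le0$. So the variance of $V$ is at most $\sum_jc_j^2\le4\tau^2/\gamma^2\to0$. Hence $V\le2\omega$ with probability tending to one, uniformly over $\norm\beta\le1$. For large $d$ we conclude that $r_\gau(n,\delta)\le2\sqrt\omega$.

\paragraph{Heavier tails.}
Let the noise have mean zero, variance at most one and a $K$-Lipschitz log-density. Let $\P_j$ and $\P_0$ be the laws of $Mn$ pairs under $\beta=e_j$ and $\beta=0$. Let $U_j$ be the event that $(j,\mathsf s)$ is not observed and $(j,\mathsf w)$ is observed at most $Mm/\delta$ times. By Markov's inequality,
\[
\P_j[U_j]\ge(1-\lambda/n)^{Mn}-\delta\longrightarrow3\delta .
\]
On $U_j$ we have $d\P_j/d\P_0\le\exp(K\gamma Mm/\delta)=d^{o(1)}$.

For any estimator, the events $F_j=\{\norm{\widehat\beta-e_j}\le1/2\}$ are disjoint. So $\P_0[F_j]\le1/d$ for some $j$. For this $j$,
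\[
\P_j[F_j^c]\ge\P_j[U_j]-\P_j[F_j\cap U_j]\ge3\delta-o(1)-d^{-1+o(1)} .
\]
The right side does not depend on the estimator and exceeds $\delta$ for large $d$. Thus $r_\var(Mn,\delta)\ge1/2$. The claim follows from $1/(4\sqrt\omega)\ge\delta^{-1/(2M)}/8$.\qed

\section{Covering and concentration bounds}\label{app:conc}

\subsection{Proof of Proposition~\ref{prop:cover}}

Let $(\cB_0,\cB_1,\mu)$ and $(\cB_0',\cB_1',\mu')$ be as in Definition~\ref{def:negligible}. Put $\bar\mu=\mu+\mu'$ and $Q(J)=\sum_{i\in J}\bar\mu(J,i)$.

We define a \emph{tilted chain} of $\ell$ deletions, starting from $[N]$. In state $J$ it deletes $i\in J$ by a \emph{free} step with probability $1/(|J|+Q(J))$, and by a \emph{forced} step with probability $\bar\mu(J,i)/(|J|+Q(J))$. Let $K_t$ be the number of forced steps among the first $t$, and let $\widetilde\E$ denote expectation for this chain.

\paragraph{There are few forced steps.}
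Sum over the two types of each step. Then use $1+A\bar\mu\le(1+A\mu)(1+A\mu')$ and the Cauchy--Schwarz inequality:
\[
\widetilde\E A^{K_\ell}
=\sum_{i_1,\dots,i_\ell}\prod_{t=1}^\ell\frac{1+A\bar\mu(J_{t-1},i_t)}{|J_{t-1}|+Q(J_{t-1})}
\le\E\prod_{t=1}^\ell\big(1+A\bar\mu(J_{t-1},i_t)\big)
\le\sqrt{Z(\mu)Z(\mu')}\le A^k .
\]
By Jensen's inequality, $\widetilde\E K_\ell\le k$. From state $J$, the next step is forced with probability at least $Q(J)/(N+Q(J))$. Hence there is a deterministic $t\in\{0,\dots,\ell-1\}$ with
\[
\widetilde\E\,\frac{Q(J_t)}{N+Q(J_t)}\le\frac k\ell .
\]

\paragraph{Sparse families stay sparse.}
Let $p(J)=\av_J\one_{\cB_0\cup\cB_0'}$. Every $n$-element subset of $J$ lies in exactly $|J|-n$ of the sets $J\setminus\{i\}$. Therefore, for $|J|>n+\ell$,
\[
\frac1{|J|}\sum_{i\in J}p(J\setminus\{i\})=p(J),\qquad
p(J\setminus\{i\})\le\frac{|J|}{|J|-n}\,p(J)\le\Lambda p(J).
\]
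A free step thus preserves $p$ in the mean, and a forced step multiplies it by at most $\Lambda$. So $\Lambda^{-K_s}p(J_s)$ is a supermartingale for the tilted chain, and
\[
\widetilde\E\big[\Lambda^{-K_t}p(J_t)\big]\le p([N])\le2\Lambda^{-9k}.
\]

\paragraph{Conclusion.}
By three applications of Markov's inequality, with probability at least $1/4$ we have
\[
K_t\le4k,\qquad\frac{Q(J_t)}{N+Q(J_t)}\le\frac{4k}\ell\le\frac12,\qquad\Lambda^{-K_t}p(J_t)\le8\Lambda^{-9k}.
\]
Fix such an outcome and write $J=J_t$. Then $p(J)\le8\Lambda^{-5k}\le1/4$. Also $Q(J)\le N$, and hence $Q(J)\le2N\cdot4k/\ell=8\Lambda k$. By \eqref{eq:load},
\[
\av_J\one_{\cB_1}+\av_J\one_{\cB_1'}\le\frac{Q(J)}{16\Lambda k}\le\frac12 .
\]
So at least a quarter of the $n$-element subsets of $J$ lie in none of the four families.\qed

\subsection{Proof of Proposition~\ref{prop:mult}}

Restrict $u$ to an increasing sequence of finite-dimensional subspaces with dense union. The hypotheses pass to the compressions of $b_t$ and $G_t$. By monotone convergence we may thus assume $\cE=\R^d$. For $z\in\mathbb C^d$, put
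\[
p_t(z)=|1+b_t^\top z|^2+\norm{(G_t-b_tb_t^\top)^{1/2}z}^2=1+2\operatorname{Re}(b_t^\top z)+z^*G_tz .
\]
With $\Gamma_t=\E[G_t\mid\cF_{t-1}]$, we have $\E[p_t(z)\mid\cF_{t-1}]=1+z^*\Gamma_tz\le\exp(z^*\Gamma_tz)$. Hence, for every $z$,
\[
\mathcal M(z)=\exp(-z^*\Gamma z)\prod_tp_t(z)\qquad\text{satisfies}\qquad\E\mathcal M(z)\le1 .
\]

Let $g$ be an independent complex Gaussian vector with density proportional to $\exp(-v\norm z^2)$. Its covariance is the identity divided by $v$. Fix a real $u$ with $\norm u\le1$ and $\prod_tp_t(u)>0$. The function $\zeta\mapsto\log p_t(u+\zeta g)$ is subharmonic on $\mathbb C$, since it is the logarithm of the squared norm of a holomorphic map. As $e^{\mathrm i\vartheta}g$ has the law of $g$ for every real $\vartheta$, the sub-mean value inequality gives
\[
\E_g\log p_t(u+g)\ge\log p_t(u).
\]
Moreover, $\E_g(u+g)^*\Gamma(u+g)=u^\top\Gamma u+\tr\Gamma/v\le2v$. A shift of the Gaussian measure and Jensen's inequality now yield
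\begin{align*}
\E_g\mathcal M(g)&=\E_g\big[\mathcal M(u+g)\exp\big(-v\norm u^2-2v\operatorname{Re}(u^\top g)\big)\big]\\
&\ge\exp\big(\E_g\log\mathcal M(u+g)-v\big)\ge e^{-3v}\prod_tp_t(u).
\end{align*}
The left side does not depend on $u$ and has expectation at most one.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

Let $\cG$ be the family of those $I$ that satisfy \eqref{eq:good}. Define
\[
\xi_{I,i}=\frac kr\,W_{I,i}(Y_i-\E Y_i)\quad\text{if }i\in I\in\cG,\qquad\xi_{I,i}=0\quad\text{otherwise}.
\]
For every $I$, the operator $V_I=\sum_i\E[\xi_{I,i}\otimes\xi_{I,i}]$ satisfies
\begin{equation}\label{eq:VI}
\norm{V_I}\le k,\qquad\tr V_I\le k^2 .
\end{equation}

\paragraph{The rate functions.}
Let $G(J,i)$ be the average of $\xi_{I,i}\otimes\xi_{I,i}$ over all $I\in\cI$ contained in $J$. It depends on the data only through $Y_i$. For $\norm u\le1$, define $\mu_u$ by
\[
1+A\mu_u(J,i)=\sqrt{1+\ip{u}{G(J,i)u}} .
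\]
Run the deletion chain independently of the data. Put $G_t=G(J_{t-1},i_t)$, and let $\cF_t$ be generated by $(i_s,Y_{i_s})_{s\le t}$. Given $\cF_{t-1}$, the index $i_t$ is uniform on $J_{t-1}$, and the responses indexed by $J_{t-1}$ keep their original laws. Therefore
\[
\E[G_t\mid\cF_{t-1}]=\frac1{|J_{t-1}|}\av_{J_{t-1}}V .
\]
We have $\sum_{t\le\ell}|J_{t-1}|^{-1}\le1$. By \eqref{eq:VI}, Proposition~\ref{prop:mult} applies with $b_t=0$ and $v=k$, and it gives $\E\sup_uZ(\mu_u)\le e^{3k}$. So, with probability at least $1-(e^3/A)^k$,
\begin{equation}\label{eq:event1}
Z(\mu_u)\le A^k\qquad\text{for all }\norm u\le1 .
\end{equation}

\paragraph{The sparse family.}
Let
\[
\Theta_I=\sup_{\norm u\le1}\prod_{i\in I}\big(1+2\ip{u}{\xi_{I,i}}+2\ip{u}{\xi_{I,i}}^2\big).
\]
Proposition~\ref{prop:mult} with $b_i=\xi_{I,i}$, $G_i=2\xi_{I,i}\otimes\xi_{I,i}$ and $v=2k$ gives $\E\Theta_I\le e^{6k}$. So, with probability at least $1-(e^3/A)^k$,
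\begin{equation}\label{eq:event2}
\av_{[N]}\Theta\le(e^3A)^k .
\end{equation}
On this event, the family
\[
\cB_0=(\cI\setminus\cG)\cup\{I:\Theta_I>(e^3A\Lambda^{10})^k\}
\]
has density at most $2\Lambda^{-10k}\le\Lambda^{-9k}$.

\paragraph{Collecting the terms.}
Assume \eqref{eq:event1} and \eqref{eq:event2}, and fix $\norm u\le1$. Write $x_{I,i}=\ip{u}{\xi_{I,i}}$ and $H(x)=\sqrt{1+x^2}-1$, and let
\[
\cB_1=\Big\{I:\sum_{i\in I}H(x_{I,i})\ge16\Lambda Ak\Big\}.
\]
Concavity of the square root gives $A\mu_u(J,i)\ge\av_JH(x_{\cdot,i})$. Summing over $i\in J$ proves \eqref{eq:load}. Thus $\cB_0\cup\cB_1$ is negligible.

For $I$ outside this family, Lemma~\ref{lem:huber} gives
\[
\frac{2k}r\ip{u}{T_I-\E T_I}=2\sum_{i\in I}x_{I,i}
\le\log\Theta_I+5\sum_{i\in I}H(x_{I,i})
\le k\big(3+\log A+10\log\Lambda+80\Lambda A\big).
\]
Also $\norm{\E T_I-\theta}\le r$, because $I\in\cG$. Since $A\ge20$ and $\Lambda\ge2$, it follows that $\ip{u}{T_I-\theta}\le41\Lambda Ar$. This holds for every $u$, so $D(\theta)\le41\Lambda Ar$. The claim follows from \eqref{eq:depth}.\qed

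\section{Miscellaneous results}\label{app:misc}

For a standard normal variable $g$ and $x\ge0$, we have
\begin{equation}\label{eq:tail}
\P[g>x]\ge e^{-x^2}/4 .
\end{equation}
Indeed, the Cauchy--Schwarz inequality gives $1/2=\E[\one_{\{g>x\}}e^{xg-x^2/2}]\le(\P[g>x]\,e^{x^2})^{1/2}$.

\begin{lemma}\label{lem:gauss}
Let $\Xi$ be a Gaussian vector in $\cE$ with covariance $\Sigma$. Let $\theta\in\cE$ and $r>0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\E\norm{\Xi-\theta}^2\cdot\P[\norm{\Xi-\theta}\le r]^2\le er^2$.
\item If $\P[\norm{\Xi-\theta}>r]\le e^{-s}$, then $s\norm\Sigma\le r^2+2\norm\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In an eigenbasis of $\Sigma$, let $a_j$ be the variance and $b_j$ the squared mean of the $j$th coordinate of $(\Xi-\theta)/r$. Since $(1+a)e^{b/(1+a)}\ge1+a+b$,
\begin{align*}
e^{-1/2}\,\P[\norm{\Xi-\theta}\le r]&\le\E e^{-\norm{\Xi-\theta}^2/(2r^2)}
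=\prod_j\big((1+a_j)e^{b_j/(1+a_j)}\big)^{-1/2}\\
&\le\big(1+\E\norm{\Xi-\theta}^2/r^2\big)^{-1/2}.
\end{align*}
(ii) Assume $\Sigma\ne0$, and choose a leading unit eigenvector $u$ with $\ip{u}{\E\Xi-\theta}\ge0$. By \eqref{eq:tail}, $e^{-s}\ge\P[\ip{u}{\Xi-\E\Xi}>r]\ge\frac14\exp(-r^2/\norm\Sigma)$. Take logarithms and use $\log4<2$.
\end{proof}

\begin{lemma}\label{lem:huber}
For all $x\in\R$, we have $2x\le\log(1+2x+2x^2)+5(\sqrt{1+x^2}-1)$.
\end{lemma}

\begin{proof}
For $x\le0$, we have $e^{2x}\le1+2x+2x^2$. For $x\ge0$, we have $2x-\log(1+2x)\le2\min\{x,x^2\}$, while
\[
\sqrt{1+x^2}-1=\frac{x^2}{1+\sqrt{1+x^2}}\ge\frac{\min\{x,x^2\}}{1+\sqrt2}.\qedhere
\]
\end{proof}

The last lemma is the selection rule of \cite{NY,HS}.

\begin{lemma}\label{lem:majority}
Given $z_1,\dots,z_M\in\cE$, let $\rho_j$ be the smallest radius of a closed ball around $z_j$ that contains more than half of the points. Let $j_*$ be the first index that minimizes $\rho_j$. If more than half of the points lie within distance $s$ of $\theta$, then $\norm{z_{j_*}-\theta}\le3s$.
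\end{lemma}

\begin{proof}
Every point within distance $s$ of $\theta$ has $\rho_j\le2s$, so $\rho_{j_*}\le2s$. Two majorities intersect. Hence some $z_j$ is within $2s$ of $z_{j_*}$ and within $s$ of $\theta$.
\end{proof}

\end{document}
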